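# A direct proof of the forward equilibrium formulas for many players under relative performance criteria with random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Park stated explicit forward equilibria for $n$-agent and mean field portfolio games with CARA or CRRA preferences and five random coefficients. We derive all of them from Fubini's theorem, one application of Itô's formula and a scalar linear equation, with no calculus on spaces of measures. The theorems are false as printed, so we prove them in corrected form. The portfolios and the nondegeneracy condition are unchanged. The martingale properties are taken under the joint law of the noises. The time factor of the utility is corrected and is computed along the wealth and benchmark actually played. Admissibility of the candidate portfolios and finiteness of the quantities in the formulas are assumed. Examples in the CARA case show why these changes are needed.

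**Keywords:** Optimal investment, Forward performance, Relative performance, Mean field equilibrium, Common noise

**JEL Classification:** G11, C73

## 1 Introduction

We revisit the portfolio games with random coefficients of Park [12]. Each agent holds a bond and one stock of her own, driven by a private noise and by a noise shared by all stocks. She compares her wealth with a population average through an exponential (CARA) utility, or through a power or logarithmic (CRRA) utility. Her criterion is forward in the sense of Musiela and Zariphopoulou [11]: it should be a local supermartingale along every strategy and a local martingale along the optimal one.

For constant coefficients, Lacker and Zariphopoulou [10] solved the fixed-horizon games, and dos Reis and Platonov [4, 5] solved the forward games. Random coefficients were treated by Anthropelos, Geng and Zariphopoulou [1] for two forward agents, and by Fu and Zhou [7] for a fixed horizon. Later work covers general forward preferences in a common market [13] and utilities with nonzero volatility [2]. Park lets the utility depend on the conditional law of the average wealth and expands it by the Itô–Wentzell–Lions formula of [6]. This leads to his four main results, [12, Theorems 5, 6, 9 and 10]. We know of no other proof of them.

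Our proof rests on three observations. The utility sees the conditional law only through one real number, a conditional mean, and this number is an ordinary Itô process. Measured in wealth for CARA and in log-wealth for CRRA, all three utilities obey the same identity. Finally, the mean field problem of [12] is its $n$-agent game with $n=1$.

| | Proof in [12] | Present proof |
|---|---|---|
| Stochastic calculus | Lions derivatives, empirical projections, Itô–Wentzell–Lions formula | Itô's formula and Fubini's theorem |
| Drift computations | six | one |
| Mean field theorems | derived separately | the case $n=1$ |

The individual tools are known. Completing the square in the drift is the martingale optimality method of Hu, Imkeller and Müller [9]. Fu and Zhou [7], whose argument is the closest to ours, apply it to log-wealth and its conditional mean. The linear equation for the average volatility comes from [10]. Our contribution is the reduction of Park's four theorems to one identity, together with the correction of their statements.

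The printed statements cannot be proved, as Remark 2 shows. We change them in four ways.

1. Martingale properties refer to the joint law, not to the law with the common noise frozen.
2. The time factor $K$ of the utility is corrected. The printed formulas have errors in constants and in a sign, and they omit the terms produced by time-varying preferences.
3. $K$ is computed along the wealth and benchmark actually played, as in the best-response equation of [12, Proposition 4]. This is weaker than asking for one utility that stays fixed under all deviations, but with that requirement there may be no equilibrium at all. Our utility does stay fixed if the coefficients do not depend on wealth, the preferences are constant in time, and the benchmark is held at its equilibrium value.
4. The candidate portfolios are assumed admissible, and the integrals and conditional means in the formulas are assumed to converge absolutely. Both are used tacitly in [12].

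All five coefficients remain random and time dependent, and they may depend on wealth.

Section 2 contains the two propositions on which everything rests. Sections 3 and 4 apply them to CARA and CRRA preferences, and Section 5 concludes. The remarks are not used in the proofs.

## 2 Underlying spaces and preliminaries

Let $(\Omega^0,\mathcal F^0,(\mathcal F^0_t),\mathbb P^0)$ carry a Brownian motion $W^0$, and let $(\Omega^1,\mathcal F^1,(\mathcal F^1_t),\mathbb P^1)$ carry an $n$-dimensional Brownian motion $(W^1,\dots,W^n)$. We work under $\mathbb P=\mathbb P^0\otimes\mathbb P^1$, with the usual augmentation of the product filtration. The symbol $\mathbb E^1$ denotes integration over $\omega^1$, that is, conditioning on $\mathcal F^0$. A bar denotes an average over agents, $\overline f=\frac1n\sum_k f^k$, and a prime denotes a time derivative. Strategies are identified $dt\otimes\mathbb P$-a.e. A continuous process $V$ is called a local (super)martingale if $V-V_0$ is one.

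The discounted stock of agent $i$ has return
$$dR^i=\mu^i\,dt+\nu^i\,dW^i+\sigma^i\,dW^0 .$$
Her risk tolerance is $\delta^i>0$ and her competition weight is $\theta^i\in[0,1]$. Throughout we assume the following.

**(A)** The five coefficients are progressively measurable, $\Sigma^i=(\nu^i)^2+(\sigma^i)^2>0$, and $\int_0^t(\mu^i)^2/\Sigma^i\,ds<\infty$ a.s. for all $t$. The paths of $\delta^i$ and $\theta^i$ are locally absolutely continuous. The conditional means displayed in the theorems converge absolutely.

The regularity of $\delta^i$ and $\theta^i$ is contained in the hypothesis of [12] that the utility has zero volatility; see Remarks 1 and 3. If the coefficients depend on the agent's wealth, they are evaluated along the wealth being played, and a strategy is understood to come with a solution of its wealth equation.

The first proposition is a standard conditional Fubini theorem; compare [8, Lemma A.5]. We include its proof.

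**Proposition 1 (Conditional means).** *Let $d\xi=\beta\,dt+\gamma\,dW^i+\gamma^0\,dW^0$, with $i\ge1$ and $\xi_0$ deterministic. Suppose that*
$$A_t=\int_0^t\mathbb E^1\big[|\beta|+\gamma^2+(\gamma^0)^2\big]\,ds<\infty\quad\text{a.s. for all }t .$$
*Then $\mathbb E^1[\xi]$ has a continuous version, and $d\,\mathbb E^1[\xi]=\mathbb E^1[\beta]\,dt+\mathbb E^1[\gamma^0]\,dW^0$.*

*Proof.* The time at which $A$ reaches a given level depends only on $\omega^0$, so stopping at that time commutes with $\mathbb E^1$. We may therefore assume that $A$ is bounded. Fubini's theorem handles the $dt$ term. It remains to show, for square-integrable progressive $H$, that
$$\mathbb E^1\int_0^t H\,dW^i=0,\qquad \mathbb E^1\int_0^t H\,dW^0=\int_0^t\mathbb E^1[H]\,dW^0 .$$
Let $H=h\mathbf 1_{(u,v]}$ with $h$ bounded and $\mathcal F^0_u\otimes\mathcal F^1_u$-measurable. For fixed $\omega^0$, the increment of $W^0$ is a constant, while the increment of $W^i$ is centered and independent of $h(\omega^0,\cdot)$. Both identities follow. Such $H$ span a dense subspace, and both sides are $L^2$-continuous in $H$ by Itô's isometry and Jensen's inequality. ∎

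In the next proposition we fix one agent and drop her index. The case $\varepsilon=0$ will be CARA, with $\xi$ her wealth. The case $\varepsilon=1$ will be CRRA, with $\xi$ her log-wealth.

**Proposition 2 (Best responses).** *Let $\varepsilon\in\{0,1\}$ and $p=\varepsilon-1/\delta$. Let $\xi$ and $B$ be Itô processes with*
$$d\xi=\pi\,dR-\tfrac{\varepsilon}{2}\pi^2\Sigma\,dt,\qquad dB=b\,dt+a\,dW^0 .$$
*Define*
$$\hat\pi=\frac{\delta}{\Sigma}(\mu-p\theta\sigma a),\qquad c=\frac{\Sigma}{2\delta}\hat\pi^2-\theta b+\frac p2\theta^2a^2,\qquad dZ=d\xi-\theta\,dB-c\,dt. \tag{1}$$
*Suppose that the adapted process $V$ has, on each path, one of the two forms*
$$V_t=V_0\exp\int_0^t p\,dZ\ \text{ with } p\,V_0>0,\qquad\qquad V_t=V_0+\int_0^t dZ\ \text{ with } p\equiv0. \tag{2}$$
*Then $V$ is a local supermartingale. It is a local martingale if and only if $\pi=\hat\pi$.*

*Proof.* By (A), $c$ is locally integrable in time. Itô's formula gives
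$$dV=\rho\,\big(dZ+\tfrac p2\,d\langle Z\rangle\big),$$
where $\rho=pV>0$ in the first case and $\rho=1$ in the second. We have $d\langle Z\rangle=\big(\pi^2\nu^2+(\pi\sigma-\theta a)^2\big)dt$ and $p-\varepsilon=-1/\delta$. The drift of $V$ is therefore $\rho$ times
$$-\frac{\Sigma}{2\delta}\pi^2+(\mu-p\theta\sigma a)\pi-\theta b+\frac p2\theta^2a^2-c\;=\;-\frac{\Sigma}{2\delta}(\pi-\hat\pi)^2 .$$
This is nonpositive, and it vanishes exactly when $\pi=\hat\pi$. Uniqueness of the semimartingale decomposition completes the proof. ∎

## 3 CARA risk preferences

### 3.1 The $n$-agent game

Agent $i$ invests the amount $\pi^i$ in her stock, so that $dX^i=\pi^i\,dR^i$ with $X^i_0\in\mathbb R$. As in [12], a progressive strategy is *admissible* if
$$\mathbb E\int_0^t\big(|\pi^i\mu^i|^2+|\pi^i\nu^i|^4+|\pi^i\sigma^i|^4\big)\,ds<\infty\quad\text{for all }t. \tag{3}$$
Let $\alpha^n_t$ be the law of $\overline X_t$ given $\mathcal F^0$, and let $\lambda(m)=\int x\,dm(x)$. The *benchmark* is $B=\lambda(\alpha^n)=\mathbb E^1[\overline X]$. Proposition 1, applied to each $X^k$, gives
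$$dB=b\,dt+a\,dW^0,\qquad b=\mathbb E^1[\overline{\pi\mu}],\qquad a=\mathbb E^1[\overline{\pi\sigma}]. \tag{4}$$
The utility of agent $i$ is
$$U^i(x,m,t)=-\exp\Big[-\frac{x-\theta^i_t\lambda(m)}{\delta^i_t}+K^i_t\Big],$$
where $K^i_0=0$ and, with the index $i$ omitted,
$$K'=\frac{\mu^2}{2\Sigma}+\frac{\theta\mu\sigma}{\delta\Sigma}\,a-\frac{\theta^2\nu^2}{2\delta^2\Sigma}\,a^2-\frac\theta\delta\,b+X\Big(\frac1\delta\Big)'-B\Big(\frac\theta\delta\Big)'. \tag{5}$$
The first four terms are the expansion of $c/\delta$, with $c$ given by (1) for $\varepsilon=0$. The last two vanish when the preferences are constant in time. Put $V^i_t=U^i(X^i_t,\alpha^n_t,t)$.

**Definition 1.** An admissible profile $\pi^*$, together with the utilities $U^i$, is a *forward Nash equilibrium* if the following hold for every $i$.

1. $U^i$ is strictly increasing and strictly concave in $x$.
2. $V^i$ is a local supermartingale whenever agent $i$ alone switches to another admissible strategy.
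3. $V^i$ is a local martingale when all agents follow $\pi^*$.

In condition 2 the benchmark may follow the deviation, as in [12], or it may be held at its equilibrium value. Our results hold under both conventions. In either case, the time factor is computed from the wealth and benchmark that are inserted in $U^i$.

**Theorem 3** (corrected form of [12, Theorem 5])**.** *Assume (A), and set*
$$\varphi_n=\mathbb E^1\Big[\frac1n\sum_k\frac{\mu^k\delta^k\sigma^k}{\Sigma^k}\Big],\qquad \psi_n=\mathbb E^1\Big[\frac1n\sum_k\frac{\theta^k(\sigma^k)^2}{\Sigma^k}\Big].$$
*Suppose that $\psi_n(t)\ne1$ a.s. for every $t$, and that the strategies*
$$\pi^{i,*}=\frac1{\Sigma^i}\Big(\mu^i\delta^i+\theta^i\sigma^i\frac{\varphi_n}{1-\psi_n}\Big) \tag{6}$$
*are admissible. Then they form a forward Nash equilibrium, and every equilibrium for these utilities satisfies (6). In equilibrium,*
$$a=\frac{\varphi_n}{1-\psi_n},\qquad b=\mathbb E^1\Big[\frac1n\sum_k\frac{(\mu^k)^2\delta^k}{\Sigma^k}\Big]+a\,\mathbb E^1\Big[\frac1n\sum_k\frac{\mu^k\theta^k\sigma^k}{\Sigma^k}\Big].$$

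*Proof.* Condition 1 is clear. Take $\varepsilon=0$, $\xi=X^i$ and $p=-1/\delta$. By the product rule and (5),
$$d\Big(-\frac X\delta+\frac\theta\delta B+K\Big)=-\frac1\delta\,(dX-\theta\,dB-c\,dt)=p\,dZ .$$
Since $p<0$ and $V^i_0<0$, the process $V^i$ has the first form in (2). Proposition 2 applies to any strategy and any benchmark of the form (4), so condition 2 holds under both conventions. It also shows that condition 3 is equivalent to
$$\pi^i=\frac{\mu^i\delta^i+\theta^i\sigma^ia}{\Sigma^i}\ \text{ for all }i,\qquad a=\mathbb E^1[\overline{\pi\sigma}]. \tag{7}$$
For any process $a$ that depends only on $\omega^0$, the first equation in (7) gives $\mathbb E^1[\overline{\pi\sigma}]=\varphi_n+\psi_na$. The second equation then reads $a=\varphi_n+\psi_na$. Hence (7) is equivalent to (6). Substituting (6) in (4) gives $b$. ∎

**Remark 1 (The hypotheses).** Suppose that the coefficients do not depend on wealth, and that $(\mu^i)^2/\Sigma^i$, $\delta^i$ and $1/(1-\psi_n)$ are bounded on finite time intervals. Then $a$, $\pi^{i,*}\sqrt{\Sigma^i}$ and $\pi^{i,*}\mu^i$ are bounded there, so (6) is admissible.

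In [12], both $K$ and $U(x,m,\cdot)$ are absolutely continuous. Since $\log(-U)-K=-x/\delta+\lambda(m)\theta/\delta$, so are $\delta$ and $\theta$, as required in (A). This regularity serves only to make $K$ differentiable. If $\delta$ and $\theta$ are merely progressive, with $\delta$ and $1/\delta$ locally bounded, one can define $K$ by requiring (2), and the proof is unchanged.

**Remark 2 (Why the corrections are needed).**

(a) *The measure.* Take $n=1$, $\mu=\sigma=\delta=1$ and $\nu=\theta=0$. In equilibrium $V_t=-\exp(-X_0-W^0_t-t/2)$. For fixed $\omega^0$ this is a nonconstant deterministic function. It is therefore not a $\mathbb P^1$-local martingale, as [12] requires.

(b) *The constant.* Formula (8) of [12] has half of the second term of (5). For positive constant coefficients with $\theta\le1$, this multiplies the nonvanishing local martingale $V$ by $e^{-kt}$ with $k>0$. Condition 3 then fails.

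(c) *$K$ cannot stay fixed while the benchmark moves.* Take $\sigma=0$ and $\mu=\nu=\delta=\theta=1$ for all agents, so that $\psi_n=0$. Let $\pi^*$ be any admissible profile, and let $K^1$ be any fixed process for which the performance $V^*$ of agent 1 is a local martingale. Let agent 1 reduce her holding by one unit after time 1 on the event $\{W^1_1>0\}$. On the complementary event her wealth is unchanged, while $B_t$ falls by $(t-1)/(2n)$. There
$$V_t=V^*_t\,e^{-(t-1)/(2n)},\qquad t\ge1 .$$
Since $V^*<0$, the drift is strictly positive. So no equilibrium exists, whatever fixed $K^1$ is chosen.

(d) *$K$ must depend on wealth if $\delta$ varies.* Take $\theta=\sigma=0$, $\mu=\nu=1$ and $\delta_t=1/(1+t)$, with $\pi^*$, $K^1$ and $V^*$ as in (c). Let agent 1 hold one extra unit during $[0,1]$. For $t\ge1$,
$$V_t=V^*_t\exp\big(-(1+t)(1+W^1_1)\big),$$
and the drift is strictly positive on $\{W^1_1>0\}$. Again no fixed $K^1$ works. A related rigidity of the risk aversion of power forward utilities is proved in [3].

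(e) *Admissibility is not automatic.* Take $\theta=\sigma=0$, $\nu=\delta=1$ and $\mu_t=t^{-1/4}$ for $t>0$. Then $\psi_n=0$, but $|\pi^*\mu|^2=1/t$ violates (3).

### 3.2 The mean field stochastic optimal control

In the mean field problem of [12], a representative agent has wealth $dX=\pi\,dR$, and $\alpha_t$ is the law of $\mathbb E^1[X_t]$ given $\mathcal F^0$. Her utility, her admissible strategies and the three equilibrium conditions are those of Section 3.1, with the index removed and $\alpha$ in place of $\alpha^n$.

**Theorem 4** (corrected form of [12, Theorem 6])**.** *Assume (A), and set $\varphi=\mathbb E^1[\mu\delta\sigma/\Sigma]$ and $\psi=\mathbb E^1[\theta\sigma^2/\Sigma]$. Suppose that $\psi(t)\ne1$ a.s. for every $t$, and that*
$$\pi^*=\frac1\Sigma\Big(\mu\delta+\theta\sigma\frac{\varphi}{1-\psi}\Big)$$
*is admissible. Then $\pi^*$ is a mean field equilibrium for the time factor (5), with $a$ and $b$ as in Theorem 3 for $n=1$.*

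*Proof.* The measure $\alpha_t$ is the point mass at $\mathbb E^1[X_t]$, so $\lambda(\alpha_t)=\mathbb E^1[X_t]$. This is the benchmark of Section 3.1 for $n=1$, and Theorem 3 applies. ∎

## 4 CRRA risk preferences

### 4.1 The $n$-agent game

Now $\pi^i$ is a fraction of wealth, and $dX^i=\pi^iX^i\,dR^i$ with $X^i_0>0$. A strategy is *admissible* if $X^i$ stays positive, $\pi^iX^i$ satisfies (3), and
$$\int_0^t\mathbb E^1\big[|\pi^i\mu^i|+(\pi^i)^2\Sigma^i\big]\,ds<\infty\quad\text{a.s. for all }t .$$
The last condition says that the conditional means in the time factor of [12] converge absolutely.

Let $\alpha^n_t$ be the law of the geometric mean of the $X^k_t$ given $\mathcal F^0$, and let $\lambda(m)=\exp\int\log x\,dm(x)$. The log-wealth $\xi^i=\log X^i$ has the dynamics of Proposition 2 with $\varepsilon=1$. By Proposition 1, the benchmark $B=\log\lambda(\alpha^n)=\mathbb E^1[\overline\xi]$ satisfies
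$$dB=b\,dt+a\,dW^0,\qquad b=\mathbb E^1[\overline{\pi\mu}]-\tfrac12\mathbb E^1[\overline{\pi^2\Sigma}],\qquad a=\mathbb E^1[\overline{\pi\sigma}]. \tag{8}$$

Omit the index $i$ and put $p=1-1/\delta$. We add to (A) the following condition, which is also implicit in [12] (Remark 3).

**(B)** Along each path, $p$ is either never zero or identically zero.

With $c$ given by (1) for $\varepsilon=1$, the utility is
$$U(x,m,t)=\frac{K_t}{p_t}\big(x\lambda(m)^{-\theta_t}\big)^{p_t},\qquad K_t=\frac{p_t}{p_0}\exp\int_0^t\big(-pc-\xi p'+B(p\theta)'\big)\,ds, \tag{9}$$
when $p\neq0$, and
$$U(x,m,t)=\log\big(x\lambda(m)^{-\theta_t}\big)+G_t,\qquad G_t=\int_0^t(B\theta'-c)\,ds, \tag{10}$$
when $p\equiv0$. Definition 1 is unchanged.

**Theorem 5** (corrected form of [12, Theorem 9])**.** *Assume (A) and (B). Set $\kappa^k=(1-\delta^k)\theta^k$ and*
$$\varphi_n=\mathbb E^1\Big[\frac1n\sum_k\frac{\mu^k\delta^k\sigma^k}{\Sigma^k}\Big],\qquad \psi_n=\mathbb E^1\Big[\frac1n\sum_k\frac{\kappa^k(\sigma^k)^2}{\Sigma^k}\Big].$$
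*Then $\psi_n<1$. If the strategies*
$$\pi^{i,*}=\frac1{\Sigma^i}\Big(\mu^i\delta^i+\kappa^i\sigma^i\frac{\varphi_n}{1-\psi_n}\Big) \tag{11}$$
*are admissible, they form a forward Nash equilibrium, and every equilibrium for these utilities satisfies (11). In equilibrium, $a=\varphi_n/(1-\psi_n)$ and*
$$\mathbb E^1[\overline{\pi\mu}]=\mathbb E^1\Big[\frac1n\sum_k\frac{(\mu^k)^2\delta^k}{\Sigma^k}\Big]+a\,\mathbb E^1\Big[\frac1n\sum_k\frac{\mu^k\kappa^k\sigma^k}{\Sigma^k}\Big],$$
$$\mathbb E^1[\overline{\pi^2\Sigma}]=\mathbb E^1\Big[\frac1n\sum_k\frac{(\mu^k\delta^k+\kappa^k\sigma^ka)^2}{\Sigma^k}\Big].$$

*Proof.* We have $\psi_n<1$ because $\kappa^k<1$ and $(\sigma^k)^2\le\Sigma^k$. Condition 1 holds because $K>0$ and $p<1$. By the product rule, (9) gives $V=V_0\exp\int p\,dZ$, where $V_0$ has the sign of $p$. Likewise (10) gives $dV=dZ$. So Proposition 2 applies with $\varepsilon=1$ and $\hat\pi=(\mu\delta+\kappa\sigma a)/\Sigma$. It yields condition 2, and it reduces condition 3 to the system (7) with $\kappa^i$ in place of $\theta^i$. As before, this system is equivalent to (11). The last two formulas follow by substitution. ∎

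**Remark 3 (Comparison with [12]).** For preferences that are constant in time, (10) agrees with formula (24) of [12], and (9) becomes $K=\exp(-\int pc\,ds)$. Formula (23) of [12] places the minus sign outside the exponential, which gives $K_0=-1$. It also lacks the factor $\frac12$ in the last term of $c$.

In [12], the process $K>0$ and the paths $U(x,m,\cdot)$ are absolutely continuous. The value of $U$ at $(x,m)$ exceeds its value at $x=\lambda(m)=1$ by $K\int_0^z e^{pu}\,du$, where $z=\log x-\theta\log\lambda(m)$. Taking $z=1$ and then $z=\theta$, the implicit function theorem shows that $p$ and $\theta$ are absolutely continuous. At $x=\lambda(m)=1$ we have $U=K/p$ whenever $p\neq0$, so $p$ cannot approach zero through nonzero values. This gives (B).

The bounds of Remark 1 again imply admissibility, since the equilibrium wealth then has moments of all orders, bounded on finite time intervals.

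**Remark 4 (The realized average).** The text of [12] also identifies $\lambda(\alpha^n)$ with the realized average, although the two differ. For that benchmark the same method gives a utility that stays fixed while the benchmark follows the deviation. Let $n\ge2$, let the coefficients be independent of wealth, and let $\delta,\theta$ be constant in time. For either value of $\varepsilon$, put $Y=\xi^i-\theta^i\overline\xi$ and $\kappa=(1-\varepsilon\delta)\theta$. With the other strategies fixed, the drift of $dY+\frac p2d\langle Y\rangle$ is a quadratic $q$ in $\pi=\pi^i$, and
$$\frac{\partial q}{\partial\pi}=\frac{1-\theta/n}{\delta}\Big[\mu\delta+\kappa\sigma\,\overline{\pi\sigma}-\Big(\Sigma-\frac{\kappa\nu^2}{n}\Big)\pi\Big],\qquad \frac{\partial^2q}{\partial\pi^2}=-\frac{\Sigma}{\delta}\Big(1-\frac\theta n\Big)\Big(1-\frac\kappa n\Big)<0 .$$
Take $c=\max q$, which does not depend on $\pi^i$, and use $dZ=dY-c\,dt$ in (2). Condition 2 follows as in Proposition 2, and condition 3 holds when the bracket vanishes for every agent. This gives (6) or (11) with $\mathbb E^1$ removed and each $\Sigma$ replaced by $\Sigma-\kappa\nu^2/n$, provided that the new $\psi_n$ differs from 1 and the strategies are admissible. For constant coefficients these are the portfolios of [10].

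### 4.2 The mean field stochastic optimal control

The representative agent now has wealth $dX=\pi X\,dR$, and $\alpha_t$ is the law of $\exp\mathbb E^1[\log X_t]$ given $\mathcal F^0$. Her utility, her admissible strategies and the equilibrium conditions are those of Section 4.1.

**Theorem 6** (corrected form of [12, Theorem 10])**.** *Assume (A) and (B), and set $\varphi=\mathbb E^1[\mu\delta\sigma/\Sigma]$ and $\psi=\mathbb E^1[(1-\delta)\theta\sigma^2/\Sigma]$. Then $\psi<1$. If*
$$\pi^*=\frac1\Sigma\Big(\mu\delta+(1-\delta)\theta\sigma\frac{\varphi}{1-\psi}\Big)$$
*is admissible, it is a mean field equilibrium for the utility (9)–(10). The equilibrium conditional means are those of Theorem 5 for $n=1$.*

*Proof.* We have $\log\lambda(\alpha_t)=\mathbb E^1[\log X_t]$. This is the benchmark of Section 4.1 for $n=1$, and Theorem 5 applies. ∎

## 5 Conclusion

Park's four equilibrium formulas follow from the drift identity in Proposition 2 and the equation $a=\varphi+\psi a$. They hold with five random coefficients, provided that the candidates are admissible, the formulas are finite, martingales are taken under the joint law, and the corrected time factor is computed along the play. The last proviso cannot be dropped in general, by Remark 2(c) and (d). The mean field theorems require no passage to the limit, and we make no claim about convergence as $n\to\infty$.
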